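# A single residual replacement can limit the attainable accuracy of the pipelined Conjugate Gradient method, even in exact arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual replacement is the usual remedy for the loss of accuracy in the pipelined Conjugate Gradient (CG) method. We ask which accuracy is attainable when the replacements are the only perturbations and all other operations are exact. Let $\kappa$ be the condition number, and let $\tau$ bound the sum of the relative sizes of the replacements. For $\kappa\ge100$ and $0<\kappa\tau\le1/4$, the smallest relative $A$-norm error reached by pipelined CG lies, in the worst case, between $\exp(-5/(\kappa\tau))$ and $\exp(1-1/(1000\kappa\tau))$. In particular, one arbitrarily small replacement can prevent convergence on a $2\times2$ system. The cause is the Chronopoulos/Gear formula for the step length. In the same model, classical CG reaches every tolerance in $O(\sqrt\kappa\log(1/\mathrm{tol}))$ iterations whenever $\tau\le1/(40\sqrt\kappa)$, and this range is sharp up to a constant factor. A scalar correction gives pipelined CG the same guarantee, at the cost of one dot-product per replacement and no additional global reduction. Rounding errors between replacements are not analyzed.

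**Key words.** Conjugate gradients, Pipelining, Residual replacement, Attainable accuracy, Local orthogonality

## 1. Introduction

The Conjugate Gradient method [10] is the standard iterative solver for large symmetric positive definite (SPD) systems $Ax=b$. On parallel hardware its speed is often limited by the two global reductions in each iteration. Chronopoulos and Gear [4] merged them into one by computing the step length from a scalar recurrence. Pipelined CG, due to Ghysels and Vanroose [7], keeps that recurrence and overlaps the remaining reduction with the matrix-vector product.

The auxiliary recurrences needed for this overlap open a gap between the recursive and the true residual [1, 5]. Following Sleijpen and Van der Vorst [17] and Van der Vorst and Ye [20], Cools, Yetkin, Agullo, Giraud and Vanroose [5] close the gap by occasionally recomputing the residual and the auxiliary vectors, while keeping the search direction. Their method, p-CG-rr, does so when the estimated gap reaches $\sqrt\epsilon$ times the residual norm, where $\epsilon$ is the machine precision. A replacement can thus perturb the iteration far more than a local rounding error does.

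The known side effect of replacement is delayed convergence [1, 3, 5]. The choice of threshold rests on a bound of Tong and Ye [19], which requires linearly independent residuals and is treated as a heuristic in [5]. The finite precision theory of Paige [15] and Greenbaum [8], recently simplified by Chen [2] and examined for parallel CG variants in [9], allows the spectrum to move by an amount that grows with the iteration count. It therefore gives no information about the limit of the iteration. For classical CG in exact arithmetic, Crowder and Wolfe [6] and Powell [16] showed that an incorrect search direction typically turns finite termination into linear convergence.

This paper asks whether a replacement can itself impose a limit on the attainable accuracy. To isolate this effect, we let all other operations be exact. One might expect pipelined CG then to behave like classical CG. However, the equivalence of the two methods relies on orthogonality relations that a replacement destroys.

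Let $\tau$ bound the total relative size of the replacements. Let $\mathcal A_{\rm C}(\kappa,\tau)$ and $\mathcal A_{\rm P}(\kappa,\tau)$ denote the worst-case attainable relative error of classical and pipelined CG, as defined in Section 2. We prove that

$$
\exp\Big(-\frac{5}{\kappa\tau}\Big)\le \mathcal A_{\rm P}(\kappa,\tau)\le\exp\Big(1-\frac1{1000\,\kappa\tau}\Big)\qquad(\kappa\ge100,\ 0<\kappa\tau\le\tfrac14), \tag{1.1}
$$

whereas $\mathcal A_{\rm C}(\kappa,\tau)=0$ for $\tau\le1/(40\sqrt\kappa)$. The largest size for which the pipelined method is sure to reach a small tolerance is therefore of order $1/(\kappa\log(1/\mathrm{tol}))$. For the classical method it is of order $1/\sqrt\kappa$, whatever the tolerance. To our knowledge, no limit of this kind has been established before. These are worst-case statements, and the lower bound uses a tuned initial residual.

Section 2 sets up the model and proves these bounds. Section 3 removes the limit by correcting the step length. Section 4 gives an explicit example and the consequences for the replacement threshold, and Section 5 concludes.

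## 2. Analysis of residual replacement in variants of the CG algorithm

After scaling, the eigenvalues of $A$ lie in $[1,\kappa]$. The norm $\|\cdot\|$ is Euclidean. An SPD preconditioner $M$ is covered by working with $M^{-1/2}AM^{-1/2}$ and measuring residuals in the $M^{-1}$-norm.

With $\gamma_k=\|r_k\|^2$ and $\beta_k=\gamma_k/\gamma_{k-1}$, all variants form $p_k=r_k+\beta_kp_{k-1}$, update the iterate by $\alpha_kp_k$, and compute the recursive residual $\hat r_{k+1}=r_k-\alpha_kAp_k$. At a replacement, the iterate carries an error that the recurrences have not seen, so the true residual is $r_{k+1}=\hat r_{k+1}+f_{k+1}$. In all other steps $f_{k+1}=0$. The gaps are arbitrary vectors subject to

$$
\|f_k\|\le\tau_k\|\hat r_k\|,\qquad \sum_k\tau_k\le\tau .
$$

Every other operation is exact. Since p-CG-rr [5, Algorithm 4] recomputes all auxiliary vectors together with the residual, these vectors keep their defining relations. The variants then differ only in $\alpha_k$.

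Put $\pi_k=p_k/\gamma_k$, $N_k=1/(\alpha_k\gamma_k)$ and $\rho_k=(Ar_k,r_k)/\gamma_k$. With $\pi_{-1}=0$ and $N_{-1}=0$, the iteration reads

$$
\pi_k=\pi_{k-1}+\frac{r_k}{\gamma_k},\qquad \hat r_{k+1}=r_k-\frac{A\pi_k}{N_k},\qquad r_{k+1}=\hat r_{k+1}+f_{k+1}. \tag{2.1}
$$

Classical CG uses $\alpha_k=\gamma_k/(Ap_k,p_k)$. Chronopoulos/Gear CG and pipelined CG use $1/\alpha_k=\rho_k-\beta_k/\alpha_{k-1}$. In our variables these two formulas are

$$
\text{(C)}\quad N_k=(A\pi_k,\pi_k),\qquad\qquad \text{(P)}\quad N_k=\rho_k/\gamma_k-N_{k-1}.
$$

The iteration ends if $r_k=0$, and it breaks down if $N_k=0$. We write $E_k=(A^{-1}r_k,r_k)=\|x-x_k\|_A^2$ and define

$$
\mathcal A(\kappa,\tau)=\sup\ \inf_k\sqrt{E_k/E_0}.
$$

The infimum runs over all iterates that the method produces. The supremum runs over all dimensions, all matrices with spectrum in $[1,\kappa]$, all $r_0\ne0$ and all admissible gaps.

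### 2.1. Propagation of the orthogonality defect

Let $P_k=\|\pi_k\|^2$ and

$$
\omega_k=(A\pi_{k-1}+N_{k-1}r_k,\,r_k),\qquad \ell_k=\tfrac12+(r_k,\pi_{k-1}),\qquad J_k=2\ell_k\,(A^{-1}r_k,\pi_{k-1})-E_kP_{k-1}.
$$

Initially $\omega_0=J_0=0$ and $\ell_0=\frac12$. A hat on $\omega_k,\ell_k,J_k$ or $E_k$ means that $\hat r_k$ is used in place of $r_k$.

By (2.1), $\hat\omega_{k+1}=N_k(r_k,\hat r_{k+1})$, so $\omega$ measures the loss of orthogonality between successive residuals. Substituting $(r_k,A\pi_{k-1})=\omega_k-N_{k-1}\gamma_k$ gives

$$
\hat\omega_{k+1}=(N_k+N_{k-1})\gamma_k-\rho_k-\omega_k,
$$
$$
(A\pi_k,\pi_k)=(A\pi_{k-1},\pi_{k-1})-2N_{k-1}+\frac{\rho_k+2\omega_k}{\gamma_k}.
$$

Consequently,

$$
\text{under (C):}\qquad (N_k+N_{k-1})\gamma_k=\rho_k+2\omega_k,\qquad \hat\omega_{k+1}=\omega_k, \tag{2.2}
$$
$$
\text{under (P):}\qquad (A\pi_k,\pi_k)-N_k=2\sum_{j\le k}\frac{\omega_j}{\gamma_j},\qquad \hat\omega_{k+1}=-\omega_k. \tag{2.3}
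$$

The defect left by a replacement never decays, and under (P) it enters every later step length. The sign change in (2.3) is essentially the local orthogonality recurrence from Paige's comparison of Lanczos variants [14].

Let $S_k=(A^{-1}r_k,\pi_k)$. The first relation in (2.1) gives $(r_k,\pi_k)=\ell_k+\frac12$ and

$$
P_k=P_{k-1}+2\ell_k/\gamma_k,\qquad J_k=2\ell_kS_k-E_kP_k. \tag{2.4}
$$

Let $\varphi_k=(A\pi_k,\pi_k)/N_k-1$, which vanishes under (C). The second relation in (2.1) gives $(A^{-1}\hat r_{k+1},\pi_k)=S_k-P_k/N_k$ and

$$
\hat\ell_{k+1}=\ell_k-\varphi_k,\qquad \hat E_{k+1}=E_k-\frac{2\ell_k-\varphi_k}{N_k},\qquad \hat J_{k+1}=J_k-\varphi_k\Big(2S_k-\frac{P_k}{N_k}\Big). \tag{2.5}
$$

The middle identity is a perturbed form of the Hestenes–Stiefel error formula [10, 18]. Since the eigenvalues of $A$ are at least one, (2.4) yields

$$
|S_k|\le\sqrt{E_kP_k},\qquad E_kP_k\le2|\ell_k|\sqrt{E_kP_k}+|J_k|. \tag{2.6}
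$$

Without replacements this reduces to $E_kP_k\le1$, an error bound of Meurant and Tichý [13].

### 2.2. One replacement in classical CG

Under (C), both $\ell_k$ and $J_k$ are constant between replacements. This determines how large a single replacement may be.

**Proposition 2.1.** *Let $\kappa>1$, and let (C) be used with one replacement, of relative size at most $\tau$. If $\tau<\sqrt\kappa/(\kappa-1)$, the iteration ends at the solution or converges to it linearly. If $\tau=\sqrt\kappa/(\kappa-1)$, there is a $2\times2$ example in which $E_k$ is a positive constant for all $k\ge1$.*

*Proof.* Let the replacement occur at index $m$, and abbreviate $\pi=\pi_{m-1}$, $N=N_{m-1}$ and $\hat r=\hat r_m\neq0$. Since $\hat\ell_m=\frac12$ and $\hat\omega_m=0$, we have $\hat r\perp\pi$ and $(A\pi,\hat r)=-N\|\hat r\|^2$. The inequalities of Bessel and Kantorovich give

$$
N^2\big(1+\|\pi\|^2\|\hat r\|^2\big)\le\|A\pi\|^2\|\pi\|^2\le\frac{(\kappa+1)^2}{4\kappa}N^2 .
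$$

Hence $\|\pi\|\|\hat r\|\le(\kappa-1)/(2\sqrt\kappa)$, and $\ell:=\ell_m=\frac12+(f_m,\pi)>0$ in the first case.

For $k\ge m$ with $r_k\neq0$ we then have $(r_k,\pi_k)>0$, so $N_k>0$. By (2.6), $E_kP_k$ is bounded by a constant $B$. Since $N_k\le\kappa P_k$, (2.5) gives $E_k-E_{k+1}\ge2\ell E_k/(\kappa B)$.

For the second case take $A=\operatorname{diag}(1,\kappa)$ and $r_0=(\sqrt\kappa,1)^T$. Then $\|\hat r_1\|/\|r_0\|=(\kappa-1)/(2\sqrt\kappa)$. The gap $f_1=-\tau\|\hat r_1\|r_0/\|r_0\|$ gives $r_1\ne0$ and $\ell_1=0$. From then on $(r_k,\pi_k)=\frac12$ and $E_{k+1}=E_k$. ∎

### 2.3. Guaranteed accuracy after any number of replacements

Under (P), the quantities $\ell_k$ and $J_k$ keep drifting after a replacement. The drift turns out to be controlled by the logarithm of the error reduction achieved so far.

**Theorem 2.2.** *In the model (2.1), let $0<\mathrm{tol}<1$ and suppose that either*

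1. *(C) is used and $\sqrt\kappa\,\tau\le1/40$, or*
2. *(P) is used and $\kappa\tau\,(1+\ln(1/\mathrm{tol}))\le1/1000$.*

*Then the iteration reaches, without breakdown, an index $k\le7\sqrt\kappa\,\lceil\log_2(1/\mathrm{tol})\rceil$ with $E_k\le\mathrm{tol}^2E_0$. The number and timing of the replacements are arbitrary.*

*Proof.* Put $\Omega=3\kappa\tau$ and $\eta_j=\sqrt\kappa\,\tau_j$. In both cases $\sum\eta_j\le1/40$ and $\Omega\le0.075\kappa$. In case 2 we also have $\Omega\le0.003$ and $\sum\eta_j\le0.001$.

Suppose that $E_j>\mathrm{tol}^2E_0$ for all $j\le k$, and assume inductively that

$$
|\ell_j-\tfrac12|\le\tfrac1{10},\qquad |J_j|\le\tfrac14,\qquad |\omega_j|\le3\kappa\sum_{i\le j}\tau_i\qquad(j\le k). \tag{2.7}
$$

This holds for $k=0$.

*Step 1: one iteration.* Let $j\le k$. By (2.6) and (2.4),

$$
E_jP_j\le2,\qquad |S_j|\le\sqrt2,\qquad P_j\ge\tfrac45\sum_{i\le j}\gamma_i^{-1}. \tag{2.8}
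$$

In case 2, (2.3) and $P_j\le(A\pi_j,\pi_j)$ give

$$
|(A\pi_j,\pi_j)-N_j|\le2.5\,\Omega P_j\le0.0075\,(A\pi_j,\pi_j).
$$

Thus in both cases $N_j>0$, $|\varphi_j|\le0.01$ and $P_j/N_j\le1.01$.

Let $d_j=1-\hat E_{j+1}/E_j$. By (2.5),

$$
0<d_j\le1,\qquad E_jd_j\ge\frac3{4N_j},\qquad |\hat J_{j+1}-J_j|\le4|\varphi_j|. \tag{2.9}
$$

Hence $P_j/N_j\le\frac83d_j$, and in case 2

$$
|\varphi_j|\le2.5\,\Omega P_j/N_j\le7\Omega d_j. \tag{2.10}
$$

Either (2.2) or (P) gives $N_j\gamma_j\le\kappa+2\Omega$. The number $X=N_j\|\hat r_{j+1}\|^2=\hat\omega_{j+1}-(A\pi_j,\hat r_{j+1})$ satisfies $X\le0.075\kappa+\sqrt{1.01\kappa X}$. Therefore

$$
N_j\gamma_j\le1.2\kappa,\qquad N_j\|\hat r_{j+1}\|^2\le1.2\kappa. \tag{2.11}
$$

*Step 2: one replacement.* Write $f=f_{j+1}$ and $\eta=\eta_{j+1}$. We have $\|f\|_{A^{-1}}\le\|f\|\le\eta\hat E_{j+1}^{1/2}$ and $\hat E_{j+1}P_j\le2$. It follows that

$$
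|(f,\pi_j)|\le\sqrt2\eta,\qquad |(A^{-1}f,\pi_j)|\le\sqrt2\eta,\qquad |E_{j+1}-\hat E_{j+1}|\le(2\eta+\eta^2)\hat E_{j+1}.
$$

Using $|2\hat\ell_{j+1}|\le1.22$ and (2.11), we obtain

$$
\begin{aligned}
|\ell_{j+1}-\hat\ell_{j+1}|&\le\sqrt2\eta,\\
|J_{j+1}-\hat J_{j+1}|&\le1.22\sqrt2\eta+4\eta(1+\eta)+2(2\eta+\eta^2)\le10\eta,\\
|\omega_{j+1}-\hat\omega_{j+1}|&=N_j\,|(r_j+\hat r_{j+1}+f,\,f)|\le3\kappa\tau_{j+1}.
\end{aligned}
$$

For $j<k$ we also have $d_j\le\ln(E_j/\hat E_{j+1})\le\ln(E_j/E_{j+1})+2\eta_{j+1}$. Since $d_k\le1$,

$$
\sum_{j=i}^kd_j\le1+\ln(E_i/E_k)+2\sum_j\eta_j\qquad(i\le k). \tag{2.12}
$$

*Step 3: closing the induction.* The bound on $\omega_{k+1}$ follows from Step 2 and $|\hat\omega_{k+1}|=|\omega_k|$.

In case 1 all $\varphi_j$ vanish, so $|\ell_{k+1}-\frac12|\le\sqrt2/40$ and $|J_{k+1}|\le\frac14$.

In case 2, (2.10) and (2.12) give

$$
\sum_{j\le k}|\varphi_j|\le21\kappa\tau\cdot2\big(1+\ln(1/\mathrm{tol})\big)\le0.042 .
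$$

Hence $|\ell_{k+1}-\frac12|\le0.044$ and $|J_{k+1}|\le0.178$. So (2.7) persists, and no breakdown occurs, until the tolerance is met.

*Step 4: the rate.* By (2.9) and (2.11), $1/\gamma_j\ge5/(8\kappa E_jd_j)$. Inserting this in (2.8) gives

$$
\sum_{j=i}^k\frac{E_k}{E_jd_j}\le4\kappa .
$$

For $j\ge i$ we have $E_j\le E_i\prod_l(1+\eta_l)^2\le1.06E_i$. If $E_k>E_i/4$, then $\sum_{j=i}^k1/d_j\le17\kappa$, while $\sum_{j=i}^kd_j\le2.5$ by (2.12). The Cauchy–Schwarz inequality gives $(k-i+1)^2<49\kappa$. Thus, until the tolerance is met, every $\lfloor7\sqrt\kappa\rfloor$ iterations reduce $E$ by a factor of at least four. ∎

Case 1 gives $\mathcal A_{\rm C}(\kappa,\tau)=0$ for $\tau\le1/(40\sqrt\kappa)$, and Proposition 2.1 shows that the order $\kappa^{-1/2}$ cannot be improved. Case 2 gives the upper bound in (1.1), which is trivial when $\kappa\tau\ge10^{-3}$.

### 2.4. Stagnation of pipelined CG after one replacement

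The alternating sign in (2.3) suggests that the errors in the step length might cancel. They need not, because the residual can alternate between two eigendirections in phase with that sign.

**Theorem 2.3.** *Let $\kappa\ge100$, $0<\kappa\tau\le1/4$ and $A=\operatorname{diag}(1,\kappa)$. There is an $r_0\neq0$ such that (2.1) with formula (P) and the single replacement $r_1=(1-\tau)\hat r_1$ satisfies*

$$
\sqrt{E_k/E_0}\ \ge\ \exp\Big(-\frac5{\kappa\tau}\Big)
$$

*for every iterate that it produces.*

*Proof.* Put $L=\kappa-1$, and note that $\tau\le1/400$.

*Step 1: a recurrence for the directions.* Identify $\mathbb R^2$ with $\mathbb C$ and write $r_k=|r_k|e^{\mathrm i\phi_k}$. Then

$$
\bar r_k\,Ar_k/\gamma_k=\rho_k+\mathrm i\tfrac L2\sin2\phi_k,\qquad \rho_k=1+L\sin^2\phi_k .
$$

Let $y_k=A\pi_{k-1}+N_{k-1}r_k$ and $Z_k=\bar y_kr_k=\omega_k-\mathrm iv_k$. For $k\ge1$, (2.1) and (P) give

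$$
y_{k+1}=N_kr_k,\qquad N_kr_{k+1}=(\rho_k-A)r_k/\gamma_k-y_k .
$$

Therefore

$$
Z_{k+1}=N_k\bar r_kr_{k+1}=-\omega_k-\mathrm i\big(v_k+\tfrac L2\sin2\phi_k\big). \tag{2.13}
$$

In particular, $\phi_{k+1}\equiv\phi_k+\arg Z_{k+1}\pmod\pi$, whatever the sign of $N_k$.

Take $r_0=e^{-\mathrm i\psi}$ with $t=\tan\psi\in[\frac12,1]$. Then $N_0=\rho_0$ and $\hat r_1=\mathrm i\mu r_0$, where

$$
\mu=\frac{Lt}{1+\kappa t^2},\qquad N_0\mu=\frac L2\sin2\psi,\qquad N_0\mu^2=\frac{L^2}{\kappa+1+\kappa t^2+t^{-2}}\ge\frac{L^2}{2\kappa+2}.
$$

On this interval $\mu$ is decreasing and $0.98\le\mu\le2$.

The replacement gives $r_1=\mathrm i(1-\tau)\mu r_0$ and $y_1=N_0(1-\mathrm i\tau\mu)r_0$. Hence $\phi_1=\frac\pi2-\psi$ and $v_1=-(1-\tau)N_0\mu$, and for $k\ge1$

$$
\omega_k=(-1)^k\omega,\qquad \omega=\tau(1-\tau)N_0\mu^2 .
$$

By (2.13), $v_2=\tau N_0\mu$. Thus

$$
\omega/v_2=(1-\tau)\mu,\qquad 0.48\,\kappa\tau\le\omega\le2v_2\le\tau L. \tag{2.14}
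$$

Write $\phi_k\equiv k\pi/2+(-1)^k\chi_k\pmod\pi$, with $\chi_1=\psi$. As long as $v_{k+1}>0$, (2.13) becomes

$$
v_{k+1}=v_k+\tfrac L2\sin2\chi_k,\qquad \chi_k+\chi_{k+1}=\arctan(\omega/v_{k+1}). \tag{2.15}
$$

This recurrence does not involve $N_k$. The iteration follows it for as long as there is no breakdown.

*Step 2: a solution with all $\chi_k\ge0$.* We use a shooting argument, in the spirit of the treatment of positive solutions of Freud's recurrence in [11]. Let $K(t)$ be the first index with $\chi_K<0$. Before that index each $\chi_k$ lies in $[0,\pi/2)$, so the $v_k$ with $2\le k\le K$ are positive and nondecreasing.

For $t=1$ we have $\mu<1$, so $\chi_2<0$ and $K=2$.

For $t=\frac12$ we have $(1-\tau)\mu\ge1$, so $\tan\chi_2\ge\frac13$. Then

$$
v_3\tan\chi_2\ge L\sin^2\chi_2\ge L/10>\omega ,
$$

which gives $\chi_3<0$ and $K=3$.

Suppose that $K(t_0)$ is finite. If no earlier $\chi_j$ vanishes, $K$ is constant near $t_0$. Otherwise let $j$ be the first index with $\chi_j=0$. Then $\chi_{j+1}=\arctan(\omega/v_{j+1})>0$, so $v_{j+2}>v_{j+1}$ and $\chi_{j+2}<0$. Thus $K\in\{j,j+2\}$ near $t_0$.

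The sets on which $K$ is finite and even, and finite and odd, are therefore disjoint, nonempty and relatively open in $[\frac12,1]$. They cannot cover this interval. We fix a $t$ for which $\chi_k\ge0$ for all $k$.

*Step 3: growth of $v_k$.* Let $\vartheta=v_3^2/|Z_3|^2$. For $k\ge2$, (2.15) gives

$$
v_{k+1}(v_{k+2}-v_k)\ge\tfrac L2v_{k+1}\sin(2\chi_k+2\chi_{k+1})=L\omega\frac{v_{k+1}^2}{|Z_{k+1}|^2}\ge\vartheta L\omega .
$$

Summing, we find $v_{k+1}^2\ge v_kv_{k+1}\ge(k-2)\vartheta L\omega$.

Since $\chi_k\le\omega/v_{k+1}$, we also have $v_4^2\le v_3v_4+L\omega\le(1+1/\vartheta)v_3v_4$. Hence

$$
v_3^2\ge\frac{\vartheta^2}{1+\vartheta}L\omega .
$$

By (2.14), $\vartheta\ge\frac15$. The last inequality then gives $\omega^2/v_3^2\le30\tau\le0.075$, which improves the estimate to $\vartheta\ge0.93$. In particular $v_3^2\ge0.448L\omega$.

Put $\nu=\frac25\kappa\tau\le\frac1{10}$, $c_k=|Z_k|/\sqrt\kappa$ and $\varepsilon_k=L\sin^2\chi_k\le L\omega^2/v_{k+1}^2$. The $c_k$ are nondecreasing for $k\ge2$, and the bounds above with (2.14) give

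$$
c_3^2\ge\frac\nu2,\qquad \varepsilon_2\le0.56,\qquad c_{k+1}^2\ge(k-2)\nu,\qquad \varepsilon_k\le\frac{2.7\nu}{k-2}\quad(k\ge3). \tag{2.16}
$$

*Step 4: a linear recurrence for the reciprocal residual norms.* For even $k$ let $a_k=\rho_k$ and $|\xi_k|=1/|r_k|$. For odd $k$ let $a_k=\rho_k/\kappa$ and $|\xi_k|=\sqrt\kappa/|r_k|$. Then $|a_k-1|\le\varepsilon_k$.

By (2.13), the signs can be chosen so that $N_k=c_{k+1}\xi_k\xi_{k+1}$ for $k\ge1$. Formula (P) becomes

$$
c_{k+1}\xi_{k+1}=a_k\xi_k-c_k\xi_{k-1}\qquad(k\ge2). \tag{2.17}
$$

The Cauchy–Schwarz inequality gives

$$
E_k\ge\gamma_k/\rho_k=1/(a_k\xi_k^2)\ge1/(1.25\,\xi_k)^2\qquad(k\ge2). \tag{2.18}
$$

It remains to bound $|\xi_k|$ uniformly in $k$.

The determinant of $A$ in the orthonormal basis $r_0,\mathrm ir_0$ is $N_0\rho_1-N_0^2\mu^2=\kappa$. Since $N_0\ge\kappa/5$ and $N_0\mu^2\le\rho_1\le\kappa$,

$$
0<N_1\gamma_1=\kappa/N_0+\tau(2-\tau)N_0\mu^2\le5.5 .
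$$

Moreover $|r_1|\ge0.97$ and $1.2\nu\le|Z_2|\le\frac38$. Hence

$$
c_2|\xi_1|=\frac{|Z_2|}{|r_1|}\le0.4,\qquad |\xi_2|=\frac{N_1\gamma_1}{|r_1||Z_2|}\le\frac5\nu .
$$

By (2.16) and (2.17), $|\xi_3|\le12\nu^{-3/2}$.

Let $m=\lceil1/\nu\rceil$. For $j=k-2\in\{1,\dots,m\}$, (2.17) gives

$$
|\xi_{k+1}|\le\Big(1+\frac{2.7\nu}j\Big)\Big(1+\frac1{\sqrt{j\nu}}\Big)\max(|\xi_k|,|\xi_{k-1}|).
$$

The first factors have product at most $\exp\big(2.7\nu(1+\ln m)\big)\le e^{0.92}$. The second factors have product at most $2e^{1/\nu}$, because $\int_0^1\ln(1+u^{-1/2})\,du=1$. Thus

$$
|\xi_k|\le U:=61\,\nu^{-3/2}e^{1/\nu}\qquad(2\le k\le m+3).
$$

*Step 5: no further progress.* For $k\ge m+3$ we have $c_k\ge1$. We use a Turán-type quadratic form, a standard device for three-term recurrences [12]. Put $\sigma_k=(c_k^2-\frac14)^{1/2}$ and $\zeta_k=c_k\xi_{k-1}-\frac12\xi_k$. Completing the square in two ways gives

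$$
V_k^2:=\frac{c_k^2(\xi_k^2+\xi_{k-1}^2)-c_k\xi_k\xi_{k-1}}{\sigma_k^2}=\xi_k^2+\frac{\zeta_k^2}{\sigma_k^2}=\xi_{k-1}^2+\frac{(c_k\xi_k-\frac12\xi_{k-1})^2}{\sigma_k^2}.
$$

By (2.17), $c_{k+1}\xi_{k+1}-\frac12\xi_k=(a_k-1)\xi_k-\zeta_k$. Use the last expression for $V_{k+1}$ and the preceding one for $V_k$. Since $\sigma_{k+1}\ge\sigma_k$, the triangle inequality gives

$$
V_{k+1}\le(1+\varepsilon_k/\sigma_{k+1})\,V_k .
$$

Now $V_{m+3}\le(1+\sqrt3)U$, and (2.16) with $\sigma_{k+1}\ge\frac{\sqrt3}2c_{k+1}$ gives

$$
\sum_{k\ge m+3}\frac{\varepsilon_k}{\sigma_{k+1}}\le\frac{5.4\sqrt\nu}{\sqrt3}\sum_{j>m}j^{-3/2}\le6.3\,\nu\le0.63 .
$$

Hence $|\xi_k|\le320\,\nu^{-3/2}e^{1/\nu}$ for all $k\ge2$. By (2.18) and $1/\nu\ge10$,

$$
\sqrt{E_k}\ge\frac{\nu^{3/2}e^{-1/\nu}}{400}\ge e^{-2/\nu}=e^{-5/(\kappa\tau)}\qquad(k\ge2).
$$

Finally, $E_0\le1$ and $E_1\ge\gamma_1\sin^2\psi\ge0.18$. ∎

This proves the lower bound in (1.1). The example extends to any larger dimension by adding eigenvalues in $[1,\kappa]$ along which $r_0$ has no component.

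## 3. Pipelined CG with a corrected step length

The limit in Theorem 2.3 comes from formula (P), and the overlap of communication with computation plays no role in it. Formula (C) can be recovered by computing $(Ap_k,p_k)$ from additional dot-products in every iteration; see, for instance, the pipelined variants in [3]. Relation (2.2) shows that much less is needed in our model. It states that the classical step length satisfies

$$
\frac1{\alpha_k}=\rho_k-\frac{\beta_k}{\alpha_{k-1}}+2\omega_k, \tag{3.1}
$$

and that $\omega_k$ changes only at a replacement. The following algorithm, in the notation of [5], therefore measures $\omega$ once per replacement.

**Algorithm 1.** Preconditioned p-CG-rr with corrected step length

1. Set $r_0:=b-Ax_0$, $u_0:=M^{-1}r_0$, $w_0:=Au_0$ and $\omega:=0$.
2. For $k=0,1,\dots$:
   1. In one global reduction, compute $\gamma_k:=(r_k,u_k)$ and $\delta_k:=(w_k,u_k)$. If $r_k$ has just been replaced, include $(u_k,s_{k-1})$.
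   2. During the reduction, compute $m_k:=M^{-1}w_k$ and $Am_k$.
   3. If $k=0$, set $\beta_0:=0$ and $\alpha_0:=\gamma_0/\delta_0$. Otherwise:
      - set $\beta_k:=\gamma_k/\gamma_{k-1}$;
      - if $r_k$ has just been replaced, set $\omega:=(u_k,s_{k-1})/\gamma_{k-1}+\beta_k/\alpha_{k-1}$;
      - set $\alpha_k:=(\delta_k/\gamma_k-\beta_k/\alpha_{k-1}+2\omega)^{-1}$.
   4. Update the vectors, and perform a replacement if one is due, as in [5, Algorithm 4].

**Theorem 3.1.** *In the model of Section 2, Algorithm 1 generates the same iterates as classical CG with the same replacements. Proposition 2.1 and case 1 of Theorem 2.2 therefore apply to it.*

*Proof.* Suppose that the two methods agree up to the formation of $r_k$. If $r_k$ has just been replaced, then $s_{k-1}=Ap_{k-1}$ shows that the value assigned to $\omega$ is

$$
(r_k,A\pi_{k-1})+N_{k-1}\gamma_k=\omega_k
$$

in the symmetrically preconditioned variables. Otherwise $\omega_k=\omega_{k-1}$ by (2.2), which is the stored value. In either case the computed step length is (3.1), so the methods agree for one more step. ∎

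Both $u_k$ and $s_{k-1}$ are available before the reduction starts. The correction needs no extra synchronization, matrix-vector product or vector of storage.

## 4. An explicit example and the choice of threshold

The two formulas already separate in the first step after a replacement. Let

$$
A=\operatorname{diag}(1,\kappa),\qquad r_0=(1,1)^T,\qquad \mu=\frac{\kappa-1}{\kappa+1},\qquad \kappa>1.
$$

Then $\hat r_1=\mu(1,-1)^T$ and $\rho_0=\rho_1=(\kappa+1)/2$. The replacement $r_1=(1+\tau)\hat r_1$ gives $\omega_1=\rho_0\mu^2\tau(1+\tau)$ and

$$
\frac1{\alpha_1}=\rho_0\big(1-(1+\tau)^2\mu^2\big)\ \ \text{under (P)},\qquad \frac1{\alpha_1}=\rho_0\big(1-(1-\tau^2)\mu^2\big)\ \ \text{under (3.1)}.
$$

The unperturbed bracket $1-\mu^2$ is about $4/\kappa$. Formula (P) changes it at first order in $\tau$, and (3.1) only at second order. For $\tau=2/(\kappa-1)$ we have $E_1=E_0$, and (P) breaks down. Hence

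$$
\mathcal A_{\rm P}(\kappa,\tau)=1\qquad\text{for }\tau\ge2/(\kappa-1).
$$

The corrected method converges on this example, since $\ell_1=\frac12$.

To see the scale of these effects, take $\tau=10^{-8}$, which is about $\sqrt\epsilon$ in double precision. Within our model:

- For $\kappa=2.5\cdot10^7$, one replacement can keep the relative error of p-CG-rr above $e^{-20}\approx2\cdot10^{-9}$ permanently.
- For $\kappa=2\cdot10^8+1$, one replacement can cause a breakdown before any progress has been made.
- Algorithm 1 converges after any single replacement of this size for all $\kappa\le10^{16}$. It converges after any sequence of replacements of this total size for all $\kappa\le6\cdot10^{12}$.

Here $\tau$ is the actual relative size of the gap, which may differ from the estimate used in the criterion of [5]. We have performed no floating point experiments, and we do not claim that this mechanism explains the incomplete recoveries reported there.

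## 5. Conclusions

A residual replacement leaves a defect in local orthogonality that exact arithmetic does not remove. Classical CG tolerates replacements of total relative size of order $\kappa^{-1/2}$. The step length formula of pipelined CG lets the defect accumulate instead. When all other operations are exact, $\kappa\ge100$ and $\kappa\tau$ is small, this limits the worst-case attainable error to $\exp(-\Theta(1/(\kappa\tau)))$. One additional dot-product per replacement removes the limit and restores the guarantees of classical CG.

The constants in the two exponents of (1.1) are far apart, and the optimal one remains unknown. It also remains to combine the present analysis with the rounding errors that the auxiliary recurrences produce between replacements.
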